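# The Limits of Hierarchical Fusion for Energies with Label Costs

Claude

*Autonomous unpublished manuscript*

**Abstract** Hierarchical fusion minimizes a labeling energy by working up a tree of labels. Its guarantee has an additive error for label costs, and Delong et al. asked whether it could inherit a better bound from a subroutine such as greedy set cover. We show that the bottom-up organization is itself an obstacle. With $n$ variables, trees of fixed depth $d\ge2$, and messages of any fixed polynomial length in $n$, every algorithm that makes one upward sweep has worst-case ratio $\Omega(n^{1-1/d})$. This holds with unlimited computation, unit label costs, no smoothness costs, and polynomially many labels. A modified fusion algorithm attains this order for hierarchical energies with bounded coefficients $c$ and $c_2$ if its last fusion is solved exactly. Using only graph cuts, it loses a further $O(\log^{1/d}n)$ factor. On balanced binary trees with sufficiently many labels, no fixed number of sweeps with such messages achieves ratio $n^{1-\epsilon}$.

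**Keywords** Energy minimization · Label costs · Hierarchical fusion · Set cover · Communication complexity

## 1 Introduction

Labeling problems in vision often have far more candidate labels than any good solution will use. A *label cost* expresses this preference by charging once for each label, or group of labels, that appears. When the labels are arranged in a tree, it is natural to solve the problem within each subtree and then combine the answers. The subtrees can be processed in parallel, and no step has to look at all the labels.

The $h$-fusion algorithm of Delong et al. (2012) works this way. It approximates smoothness costs within a factor, but its bound also includes the sum of all label costs, whether or not the optimum pays them. Without smoothness costs, the greedy algorithm of Hochbaum (1982) handles per-label costs within a logarithmic factor. Delong et al. therefore asked whether $h$-fusion would inherit a better bound if such an algorithm were its subroutine.

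We determine how much any change of this kind can achieve. A node may use any subroutine, optimize any objective, and give its parent any summary of polynomial length, for example a large population of labelings. For $n$ variables and fixed depth $d$, the best possible ratio on set cover energies is $\Theta(n^{1-1/d})$. So a multiplicative bound is attainable, but each level of the hierarchy moves it closer to the trivial ratio $n$. On deep trees, a fixed number of further sweeps does little to repair the loss. These lower bounds need no complexity assumption.

With respect to the algorithm, our starting point is Delong et al. (2012). With respect to lower bounds, the closest works are those of Chakrabarti and Wirth (2016) on streaming set cover and of Assadi and Khanna (2018) on distributed coverage. We discuss them next.

## 2 Review of Related Work

Let $\mathcal P$ be a set of $n$ variables (pixels) and $\mathcal L$ a set of labels. A labeling $f:\mathcal P\to\mathcal L$ has energy

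$$
E(f)=\underbrace{\sum_{p}D_p(f_p)}_{D(f)}+\underbrace{\sum_{pp'\in\mathcal N}w_{pp'}V(f_p,f_{p'})}_{V(f)}+\underbrace{\sum_{L\subseteq\mathcal L:\ L\cap f(\mathcal P)\neq\emptyset}H(L)}_{H(f)}. \tag{1}
$$

All costs are nonnegative, and $V$ is symmetric with $V(\ell,\ell)=0$. We write $f^*$ for a global minimum. Set cover is a special case of $D+H$.

Kumar and Koller (2009) introduced bottom-up graph cuts for $D+V$, and Delong et al. (2012) incorporated label costs. Veksler (2015) later analyzed a fast parallel version for the Potts model, and Dokania and Kumar (2015) treated clique potentials based on diversities. These works analyze particular algorithms, whereas we bound the whole approach.

A subtree must commit to its answer before knowing which pixels it will serve. In *universal set cover*, a single assignment must likewise be good for every subset of the elements. Jia et al. (2005) showed that the best ratio there is about $\sqrt n$.

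The same order appears in streaming. Emek and Rosén (2014) obtained $O(\sqrt n)$ in one pass. Chakrabarti and Wirth (2016) obtained $(r+1)n^{1/(r+1)}$ in $r$ passes with $O(n\log|\mathcal L|)$ bits, and proved this order optimal for fixed $r$. Their one-pass argument hides one low-degree curve among many, and is essentially the case $d=2$ of our Theorem 2. Sharper space trade-offs are due to Assadi et al. (2016) and Assadi and Sundaresan (2026). Since $2\sqrt n$ is achievable in one pass, streaming lower bounds cannot give the larger ratios that we prove.

Assadi and Khanna (2018) studied maximum coverage when machines report directly to a coordinator. We use two ideas from that line of work: a random renaming of elements that conceals which set matters, and round elimination (see also Alon et al., 2015). Our new ingredient is a construction in which the loss from concealment multiplies at every level of a tree, while the universe grows only additively.

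**Table 1** Worst-case ratios for set cover with messages of polynomial length. The parameters $d$, $r$ and $\epsilon$ are fixed.

| tree | sweeps | ratio | source |
|---|---|---|---|
| chain (streaming) | $r$ | $O(n^{1/(r+1)})$ | Chakrabarti and Wirth (2016) |
| depth 2 | 1 | $\Omega(\sqrt n)$ | Chakrabarti and Wirth (2016) |
| depth $d\ge2$ | 1 | $\Theta(n^{1-1/d})$ | this work |
| depth $d\ge3r$ | $r$ | $\Omega(n^{1-2/\lfloor d/r\rfloor})$ | this work |
| balanced binary, enough labels | $r$ | at least $n^{1-\epsilon}$ | this work |

**Our contributions** For algorithms that send $\mathrm{poly}(n)$ bits up each edge of the label tree,

a) we prove a lower bound of $\Omega(n^{1-1/d})$ for one sweep at fixed depth $d$, even for estimating the minimum energy;

b) we prove a lower bound for any fixed number of sweeps, with unlimited feedback from parents to children;

c) we deduce a lower bound of $n^{1-\epsilon}$ on *every* sufficiently large tree whose critical path is short; and

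d) we match (a) by a fusion algorithm with an exact last step. It handles smoothness costs and hierarchical label costs, keeps the factor $2c$ of $h$-fusion, and has no additive error.

Section 3 reviews $h$-fusion and Section 4 defines our class of algorithms. Section 5 gives the lower bounds, Section 6 the matching algorithm, and Section 7 some consequences and open questions.

## 3 Review of $h$-Fusion

### 3.1 How $h$-fusion works

The labels are the leaves of a rooted tree $\pi$ whose internal nodes have at least two children. Node $j$ has children $\mathcal I(j)$, and $\mathcal L_j$ is the set of labels below it. The root has depth 0.

Each leaf returns a constant labeling. An internal node *fuses* its children's labelings: it chooses one child at each pixel, using $\alpha$-expansion (Boykov et al., 2001) to reduce the resulting energy.

### 3.2 The approximation bound of $h$-fusion

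Let $V_j^{\max}$ be the largest value of $V$ on $\mathcal L_j$. Let $V_j^{\min}$ be its smallest value on pairs whose lowest common ancestor is $j$; we assume this is positive. Put $\beta_\ell=0$ at leaves and, over internal nodes,

$$
\beta_j=V_j^{\max}+\max_{i\in\mathcal I(j)}\beta_i,\qquad c=\max_j\frac{\beta_j}{V_j^{\min}}.
$$

Every labeling pays $H(\mathcal L)$, so we take that cost to be zero. Label costs are *hierarchical* if every $L$ with $H(L)>0$ equals $\bigcup_{i\in I(L)}\mathcal L_i$ for a proper subset $I(L)$ of the children of some node. We say that $L$ is *attached* to that node, and put $c_2=\max_L|I(L)|-1$.

**Theorem 1 (Delong et al., 2012)** *If $V$ is an $h$-metric on $\pi$ and the label costs are hierarchical, then $h$-fusion returns $\hat f$ with*

$$
E(\hat f)\le(2c+c_2)E(f^*)+\sum_LH(L).
$$

The $h$-metric condition makes the expansion moves submodular, and we will not need it. A small example shows that a better subroutine alone cannot remove the additive term.

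**Example 1** Take pixels $1,2$ and label groups $\{\ell_1,\ell_1'\}$ and $\{\ell_2,\ell_2'\}$, with no smoothness costs. Label $\ell_i$ has label cost $\epsilon$, data cost 0 at pixel $i$, and data cost 2 at the other pixel. Label $\ell_i'$ has label cost 1 and no data costs. An exact subroutine returns $(\ell_i',\ell_i')$ for group $i$, so the final energy is at least 1. Yet $(\ell_1,\ell_2)$ has energy $2\epsilon$.

Here each group could have done better by changing its objective or by returning two labelings. Our lower bounds must allow for all such remedies.

## 4 Hierarchical Schemes

**Definition 1** In an *$r$-sweep scheme with $s$-bit messages* on a tree $\pi$, every node knows $\mathcal P,\pi,w,V,H$ and a shared random string. Leaf $\ell$ also knows its data costs $(D_p(\ell))_{p\in\mathcal P}$. In a *sweep*, each non-root node hears from its children and then sends $s$ bits to its parent. Between sweeps, messages of unlimited length pass down the tree, and may differ from child to child. The root answers after sweep $r$. Memory and computation are unrestricted.

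**Definition 2** A scheme has *ratio $\rho$* on a class of energies if, on each of them, with probability at least $2/3$ it returns a labeling $f$ with $E(f)\le\rho E(f^*)$. We use the same term for schemes that return only a number $z$ with $E(f^*)\le z\le\rho E(f^*)$. Our lower bounds apply to both kinds.

**Definition 3** A *covering energy* gives each label a *support* $S_\ell\subseteq\mathcal P$, and the supports cover $\mathcal P$. The cost $D_p(\ell)$ is 0 if $p\in S_\ell$ and $n$ otherwise. Each single label has label cost 1, and there are no other costs.

The minimum of a covering energy is the size of a smallest set cover. Ratio $n$ is trivial: each node passes up one supporting label per pixel, where it has one. These energies are hierarchical on every tree, with $c_2=0$. As all $w_{pp'}$ vanish, we may take $V$ to be a hierarchical Potts potential with $c\le2$.

**Observation 1** *On covering energies, $h$-fusion with any subroutine for its fusion energies is a one-sweep scheme with $s=n(1+\lceil\log_2|\mathcal L|\rceil)$.* Each node sends its labeling and that labeling's data costs.

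## 5 Lower Bounds for Hierarchical Schemes

We write $\|\mu-\nu\|$ for total variation distance. The following fact is standard.

**Lemma 1** *Let $Z,\xi,y_1,\dots,y_b$ be independent, and let $M$ be an $s$-bit function of them. Then*

$$
\frac1b\sum_{i=1}^b\mathbb E\,\big\|\mathrm{law}(M\mid Z,y_i)-\mathrm{law}(M\mid Z)\big\|\le\sqrt{s/b}.
$$

*Proof* Independence gives $\sum_iI(M;y_i\mid Z)\le I(M;y_1,\dots,y_b\mid Z)\le s$. Apply Pinsker's inequality and then Jensen's inequality. ■

### 5.1 Decoy trees

We want a subtree that may contain one very useful label, but whose message does not reveal whether it does. When that label is absent, all labels in the subtree should be nearly useless.

Fix positive integers $k,b,\Delta$ and a prime $q>\Delta$. Let $\Pi$ be the set of univariate polynomials over $\mathbb F_q$ of degree at most $\Delta$. Pixels form an array with *columns* $C=\mathbb F_q^k$. Given a set $U$ of *rows*, a *strand* over $U$ is a map $X:C\to U$. We identify it with the support $\{(x,X(x)):x\in C\}$, which has $q^k$ pixels.

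Add fresh rows $K_t=\{t\}\times(\mathbb F_q\setminus\{0\})$ for $t=1,\dots,k$, and put $U^+=U\cup K_1\cup\dots\cup K_k$. A polynomial $e\in\Pi$ diverts a strand into $K_t$:

$$
X^{t,e}(x)=\begin{cases}X(x)&\text{if }e(x_t)=0,\\(t,e(x_t))&\text{otherwise.}\end{cases}
$$

**Definition 4** For a strand $X$ over $U\cup K_1\cup\dots\cup K_{t-1}$, define two random *decoy trees*.

- Both $\mathrm{Dead}_{k+1}(X)$ and $\mathrm{Live}_{k+1}(X)$ are a single leaf with support $X$.
- For $t\le k$, $\mathrm{Dead}_t(X)$ is a node with $b$ independent subtrees $\mathrm{Dead}_{t+1}(X^{t,e_i})$, where the $e_i$ are independent and uniform in $\Pi$.
- For $t\le k$, $\mathrm{Live}_t(X)$ is the same, except that a uniformly chosen subtree $J$ is replaced by $\mathrm{Live}_{t+1}(X)$.

We omit the subscript when $t=1$.

**Observation 2** *Let $X$ be a strand over $U$.*

1. *Some leaf of $\mathrm{Live}(X)$ has support $X$.*
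2. *Every support $Y$ in either tree satisfies $Y\cap(C\times U)\subseteq X$.*
3. *If no drawn polynomial is zero, every support in $\mathrm{Dead}(X)$ has at most $\Delta^k$ pixels in $C\times U$.*

For the last claim, a support stays in $U$ at column $x$ only if each $x_t$ is a root of the $t$-th polynomial on the path to its leaf.

A *scramble* $\omega$ applies an independent uniform permutation $\omega_x$ of $U^+$ in each column $x$. The same scramble is applied to all leaves, and it is not given to the scheme.

**Lemma 2** *Fix a strand $X$ over $U$ and deterministic rules for one sweep with $s$-bit messages. Given $\omega$, let $\mu_\omega$ and $\nu_\omega$ be the laws of the message leaving the scrambled trees $\mathrm{Live}(X)$ and $\mathrm{Dead}(X)$. Then $\mathbb E_\omega\|\mu_\omega-\nu_\omega\|\le k\sqrt{s/b}$.*

*Proof* We prove the bound $(k+1-t)\sqrt{s/b}$ for $\mathrm{Live}_t(X)$ and $\mathrm{Dead}_t(X)$, for all rules and all admissible $X$. The case $t=k+1$ is trivial.

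For $t\le k$, form a *hybrid* from $\mathrm{Live}_t(X)$ by replacing subtree $J$ with $\mathrm{Dead}_{t+1}(X)$. Given $\omega$ and $J$, the subtrees are independent. By induction, the replacement changes the law of the outgoing message by at most $(k-t)\sqrt{s/b}$ on average.

The hybrid is just $\mathrm{Dead}_t(X)$ with $e_J$ set to zero. To compare the two, draw an independent uniform $u\in\Pi$. For $x\in C$ and $v\in\mathbb F_q$ put

$$
\theta_x(v)=\begin{cases}X(x)&\text{if }v=u(x_t),\\(t,v-u(x_t))&\text{otherwise.}\end{cases}
$$

For each column $x$, let $Z$ record the map $\omega_x\circ\theta_x$ and the restriction of $\omega_x$ to $K_{t+1}\cup\dots\cup K_k$. Since $X(x)\notin K_t\cup\dots\cup K_k$, these are the images of distinct rows under a uniform permutation. Their law is the same for every $u$, so $Z$ is independent of $u$.

Put $y_i=e_i+u$. Then $X^{t,e_i}(x)=\theta_x(y_i(x_t))$, so the scrambled strand at child $i$ is determined by $Z$ and $y_i$. Lower levels only substitute rows of $K_{t+1},\dots,K_k$, whose images are recorded in $Z$. In both trees, the outgoing message is therefore the same function $M(Z,y_1,\dots,y_b,\xi)$, where $\xi$ lists the polynomials drawn lower down.

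Now condition on $(\omega,u)$. In the dead tree, all $y_i$ are independent and uniform. In the hybrid, $y_J=u$ and the others are independent and uniform. By convexity, the two message laws differ by at most

$$
\frac1b\sum_i\big\|\mathrm{law}(M\mid Z,y_i=u)-\mathrm{law}(M\mid Z)\big\|.
$$

Since $u$ is uniform and independent of $Z$, Lemma 1 bounds the average by $\sqrt{s/b}$. ■

### 5.2 One sweep

The next lemma turns indistinguishability into a bound on the ratio.

**Lemma 3** *Number $3n$ of the root's child subtrees $1,\dots,3n$. Suppose that a scheme and distributions $\mathcal E_0,\dots,\mathcal E_{3n}$ of covering energies satisfy the following.*

1. *Under $\mathcal E_\sigma$ with $\sigma\ge1$, we always have $E(f^*)\le A$.*
2. *Under each $\mathcal E_\sigma$, with probability at least $0.9$, every labeling that avoids subtree $\sigma$ has energy at least $G$. For $\sigma=0$ this refers to all labelings.*
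3. *The laws of the answer under $\mathcal E_\sigma$ and $\mathcal E_0$ are within $0.2$ for every $\sigma$.*

*Then the scheme has ratio at least $G/A$.*

*Proof* Suppose its ratio is smaller. An estimate would be below $G$ with probability at least $2/3$ under $\mathcal E_1$, and at most $1/3+0.1$ under $\mathcal E_0$. This contradicts condition 3.

A returned labeling would use subtree $\sigma\ge1$ with probability at least $2/3-0.1$ under $\mathcal E_\sigma$, and hence with probability above $1/3$ under $\mathcal E_0$. Summing over $\sigma$, it would use more than $n$ labels on average, which is impossible. ■

**Theorem 2** *Fix integers $d\ge2$ and $a\ge1$. For all large $n$ there is a tree of depth $d$ with $n^{O(1)}$ leaves on which every one-sweep scheme with $n^a$-bit messages has ratio $\Omega(n^{1-1/d})$ on covering energies. The constants depend only on $d$ and $a$.*

*Proof* Put $k=d-1$, $s=n^a$ and $b=25k^2s$. Choose a prime $q$ between $\frac12(n/k)^{1/d}$ and $(n/k)^{1/d}$. Let $U$ have a single row, and let $T$ be the only strand over $U$. The array $C\times U^+$ has at most $kq^d\le n$ pixels.

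To draw from $\mathcal E_\sigma$, give the root $3n$ independent subtrees. Subtree $\sigma$, if $\sigma\ge1$, is $\mathrm{Live}(T)$, and the others are $\mathrm{Dead}(T)$. Attach one more leaf to the root, with support $(C\times U^+)\setminus T$. Then scramble all supports by one $\omega$.

Finally we *pad* the instance. For each pixel, attach a leaf to the root that supports just that pixel. Then add dummy pixels, belonging to every support, until there are $n$ pixels. Padding involves no randomness and gives the scheme no information.

The tree has $n^{O(1)}$ nodes, with an exponent that does not depend on $\Delta$. Each drawn polynomial is zero with probability $q^{-\Delta-1}$. For a sufficiently large constant $\Delta$, with probability at least $0.9$ none is zero.

We check the conditions of Lemma 3. For $\sigma\ge1$, both $\omega(T)$ and its complement are supports, so $A=2$.

If no polynomial is zero, every label outside subtree $\sigma$ supports at most $\Delta^k$ of the $q^k$ pixels of $\omega(T)$. A labeling that avoids this subtree either pays a data cost of $n$ or uses at least $(q/\Delta)^k$ labels. So we can take $G=(q/\Delta)^k$.

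Given $\omega$ and the shared random string, the messages reaching the root are independent. Passing from $\mathcal E_0$ to $\mathcal E_\sigma$ changes only the message from subtree $\sigma$. By Lemma 2, the law of the answer changes by at most $k\sqrt{s/b}=0.2$.

The ratio is therefore at least $\frac12(q/\Delta)^{d-1}=\Omega(n^{1-1/d})$. ■

### 5.3 Several sweeps

A second sweep solves the instance above, since the root can announce $\omega(T)$ and ask which leaf supports it. To prevent this, we hide every leaf of the instance in decoy trees of its own. One sweep is then spent just recovering the original instance.

**Theorem 3** *Fix integers $r,a\ge1$ and $d\ge3r$. For all large $n$ there is a tree of depth at most $d$ with $n^{O(1)}$ leaves on which every $r$-sweep scheme with $n^a$-bit messages has ratio $\Omega(n^{1-2/\lfloor d/r\rfloor})$ on covering energies. The constants depend only on $r,a,d$.*

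*Proof* See Appendix A. ■

### 5.4 Arbitrary trees

One might hope to escape these bounds by choosing a better tree. A flat tree or a chain does escape them, but both give up the parallelism of $h$-fusion.

**Definition 5** The *span* of a tree is the maximum, over root-to-leaf paths, of the total number of children of the nodes on the path.

The span counts the labelings that parallel $h$-fusion examines along its critical path. A complete binary tree has span $2\log_2|\mathcal L|$.

**Theorem 4** *For every $\epsilon>0$ and integers $r,a\ge1$ there is $\delta>0$ such that the following holds for all large $n$. On every tree with $|\mathcal L|\ge n^{1/\delta}$ and span at most $|\mathcal L|^\delta$, every $r$-sweep scheme with $n^a$-bit messages has ratio greater than $n^{1-\epsilon}$ on covering energies.*

*Proof* Choose $d\ge3r$ with $2/\lfloor d/r\rfloor<\epsilon$, and let $\pi_0$ be the tree of Theorem 3. Its nodes have at most $b=n^\gamma$ children, for some integer constant $\gamma\ge1$. Put $\delta=1/(2d(\gamma+1))$. If $\pi$ satisfies the hypotheses and has span $W$, then $|\mathcal L|\ge2(bW)^d$.

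We claim that a subtree of $\pi$ with $m\ge2bW$ leaves contains $b$ disjoint subtrees with at least $m/(bW)$ leaves each. Call one of its nodes *heavy* if it has at least that many leaves below it. No leaf is heavy. If there were fewer than $b$ lowest heavy nodes, all heavy nodes would lie on fewer than $b$ paths. They would have fewer than $bW$ non-heavy children, which together contain fewer than $m$ leaves. This contradiction proves the claim.

Applying the claim through $d$ levels embeds $\pi_0$ in $\pi$. The root maps to the root, and siblings map to roots of disjoint subtrees below their parent's image. Place the support of each label of $\pi_0$ at a leaf of $\pi$ below its image, and give all other leaves empty supports. The minimum energy is unchanged.

Assign each node of $\pi$ to the nearest image at or above it. A node of $\pi_0$ can simulate all nodes assigned to its image, and only the edge just above each non-root image requires communication. Any empty-support labels in the answer can be replaced by one fixed original label without raising the energy. So a scheme on $\pi$ gives one on $\pi_0$ with the same parameters and ratio, and Theorem 3 applies. ■

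## 6 A Fusion Algorithm that Meets the Bound

We now return to the full energy (1), with hierarchical label costs on a tree of depth at most $d$. In Example 1, each child used an expensive label on a small region. To discourage this, we charge a label cost once *per pixel*, up to a cap. The cap shrinks geometrically towards the root, much as the thresholds of Chakrabarti and Wirth (2016) shrink from pass to pass.

**Caps.** There are two variants: *exact-root*, with $\kappa=1$, and *graph-cut*, with $\kappa=1+\ln n$. Put

$$
\lambda=(n/\kappa)^{1/d},\qquad \tau_j=\kappa\lambda^{\mathrm{depth}(j)},\qquad \Gamma=\kappa\lambda^{d-1}=\frac n\lambda=\kappa^{1/d}n^{1-1/d}.
$$

Internal node $j$ uses $\varphi_j(x)=\min\{x,\tau_j\}$. The one exception is the root of the graph-cut variant, which uses $\varphi_j(x)=\sum_{i=1}^x1/i$. This harmonic potential is familiar from cost sharing (Anshelevich et al., 2008) and from local search for set cover (Gupta et al., 2023). Every $\varphi_j$ is concave and nondecreasing, with $0\le\varphi_j(x)\le\min\{x,\tau_j\}$ for $x=0,\dots,n$.

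**Budgets.** The *entry cost* of a non-root node $i$ is $\eta_i=\sum_{L:\,i\in I(L)}H(L)$. Round each positive entry cost up to a power of two, and let $\mathcal B$ consist of these values and 0. A node returns at most one labeling for each budget $B\in\mathcal B$.

**Fusion energy.** Let $\mathcal H_j$ contain the subsets attached to $j$ or to its descendants. Given candidate labelings $(f^\alpha)_{\alpha\in\mathcal A}$, a map $g:\mathcal P\to\mathcal A$ selects the labeling $f_p=f_p^{g_p}$. Define

$$
\Phi_j(g)=\sum_pD_p(f_p)+\sum_{pp'\in\mathcal N}w_{pp'}V'_{pp'}(g_p,g_{p'})+\sum_{\alpha\in\mathcal A}\sum_{L\in\mathcal H_j}H(L)\,\varphi_j(n_{\alpha,L}). \tag{2}
$$

Here $n_{\alpha,L}$ counts the pixels with $g_p=\alpha$ and $f_p\in L$. We set $V'_{pp'}(\alpha,\alpha)=V(f_p^\alpha,f_{p'}^\alpha)$, and $V'_{pp'}(\alpha,\alpha')=V_j^{\max}$ for $\alpha\ne\alpha'$.

CAPPED-FUSION($j$)

```
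1  if j is a leaf, return the constant labeling f^{j,0} = (j, ..., j)
2  run CAPPED-FUSION(i) for each child i
3  for each budget B                 // at the root, only the largest
4      A := { (i,B') : child i returned f^{i,B'}, η_i ≤ B, B' ≤ B }
5      if A is not empty
6          g := a local minimum of Φ_j under expansion moves
               // exact-root variant: a global minimum at the root
7          f^{j,B} := the labeling selected by g
8  return all f^{j,B}, with their data costs
```

Each expansion move can be computed by one graph cut. If either endpoint of a pair already has the expanding candidate $\alpha$, its pairwise term depends on at most one binary choice. Otherwise the term is submodular, because both mixed choices cost $V_j^{\max}$ and the other two cost no more. During the move, each $n_{\alpha',L}$ is a constant plus or minus the number of switching pixels in a fixed set. A concave function of such a count is an affine function plus a nonnegative combination of truncated counts, and so is representable by a cut (Kohli et al., 2009).

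**Theorem 5** *For every energy (1) with hierarchical label costs on a tree of depth at most $d$, capped fusion returns $\hat f$ with*

$$
E(\hat f)\le D(f^*)+2c\,V(f^*)+(c_2+2d^2)\,\kappa^{1/d}n^{1-1/d}\,H(f^*).
$$

*It makes one sweep, and each node returns at most $|\mathcal B|$ labelings. If the only label costs are equal per-label costs, each node returns one labeling.*

*Proof* See Appendix B. ■

The size of $\mathcal B$ is logarithmic in the ratio of the largest to the smallest positive entry cost. We make no polynomial-time claim: local search runs to convergence, and the exact-root variant solves an NP-hard subproblem.

On covering energies the exact-root variant has ratio at most $2d^2n^{1-1/d}$, with the message length of Observation 1. Together with Theorem 2, this gives the following.

**Corollary 1** *Fix integers $d,a\ge2$. Over trees of depth $d$ with at most $n^\gamma$ leaves, for any sufficiently large constant $\gamma$, the optimal worst-case ratio of one-sweep schemes with $n^a$-bit messages on covering energies is $\Theta(n^{1-1/d})$. One labeling per node attains this order.*

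## 7 Discussion

**Larger populations** Delong et al. compare fusion with crossover in genetic algorithms, which suggests keeping many diverse labelings at each node. On covering energies, Corollary 1 shows that a population of any fixed polynomial size improves the worst-case ratio by at most a constant factor over one well-chosen labeling.

**Merging versus streaming** A *mergeable summary* (Agarwal et al., 2012) keeps its size and accuracy under any pattern of merges. Apply Theorem 4 to a complete binary tree. It follows that no mergeable summary of $\mathrm{poly}(n,\log m)$ bits estimates the minimum cover of $n$ elements by $m$ sets within $n^{1-\epsilon}$. One streaming pass, in contrast, achieves $2\sqrt n$.

**Scope of the lower bounds** Our instances have more labels than a message has bits. Some such condition is necessary, since with few labels a node can forward all its data. The bounds thus concern large pools of candidates, as in geometric model fitting. They do not apply to algorithms that read all data costs centrally, including those that do so to build the tree.

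**Open questions** We do not know the optimal exponent for two or more sweeps. We also do not know whether the factor $\log^{1/d}n$ can be removed using graph cuts alone, or whether one labeling per node can match Theorem 5 for arbitrary label costs.

## A (Proof of Theorem 3)

Put $k=\lfloor d/r\rfloor-1$ and $s=n^a$. Choose a prime $q$ between $\frac12(n/(rk))^{1/(k+1)}$ and $(n/(rk))^{1/(k+1)}$. Let $U_0$ have one row and let $U_{i+1}=U_i^+$, with fresh rows each time. Then $|U_r|\le rkq$ and $|C\times U_r|\le n$.

**Part 1. The instances**

For $i=1,\dots,r$ and $\sigma=0,\dots,3n$ we define a distribution $\mathcal E^i_\sigma$. It assigns strands over $U_i$ to the leaves of a tree $\pi_i$, whose shape does not depend on $\sigma$. Let $m_i$ be the number of leaves of $\pi_i$.

Define $\mathcal E^1_\sigma$ as in Theorem 2, with branching $b_1=s(10rk)^2$ and no padding, but with one change. Before scrambling, replace the leaf that supports the complement of $T$ by *row leaves*. These are children of the root, one for each new row, each holding the corresponding constant strand.

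To draw from $\mathcal E^{i+1}_\sigma$, first draw from $\mathcal E^i_\sigma$. Use decoy trees with $U=U_i$ and branching $b_{i+1}=s(10r(k+1)m_i)^2$. Independently replace each leaf, holding a strand $X$, by a *mixing node* with $b_{i+1}$ subtrees. One uniformly chosen subtree is $\mathrm{Live}(X)$. Each of the others is $\mathrm{Dead}(X')$ for its own independent uniform strand $X'$ over $U_i$. Attach row leaves for $U_{i+1}\setminus U_i$ to the root, and apply a fresh scramble to everything.

The tree $\pi_i$ has depth $i(k+1)$ and $n^{O(1)}$ nodes. The distributions have three properties.

(P1) *Each leaf's strand is uniformly distributed among the strands over $U_i$.* This follows from the last scramble.

(P2) *If $\sigma\ge1$, some $|U_i|$ leaves cover $C\times U_i$.* Live trees preserve the strands of the previous cover, starting with $T$, and the row leaves cover the new rows.

(P3) *If no drawn polynomial is zero, every leaf outside subtree $\sigma$ supports at most $\Delta^k$ pixels of the scrambled image of $T$.* For $i=1$ this follows from Observation 2. At each later step, before scrambling, the image of $T$ lies in $C\times U_i$. By Observation 2, a leaf of $\mathrm{Live}(X)$ meets that array only within $X$, and a leaf of $\mathrm{Dead}(X')$ meets it in at most $\Delta^k$ pixels. New row leaves miss it altogether.

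**Part 2. Removing one sweep**

**Lemma 4** *Let $1\le i<r$. For every $(i+1)$-sweep scheme $\mathcal S$ on $\pi_{i+1}$ there is an $i$-sweep scheme $\mathcal S'$ on $\pi_i$, also with $s$-bit messages, with the following property. For every $\sigma$, the laws of their answers under $\mathcal E^{i+1}_\sigma$ and $\mathcal E^i_\sigma$ respectively are within $1/(10r)$.*

*Proof* Fix the random string of $\mathcal S$; we average over it at the end. Let $\omega$ be the last scramble. For a leaf $\ell$ of $\pi_i$ holding $X$, let $\mu_{\ell,\omega,X}$ be the law of the first message sent by the mixing node that replaces $\ell$. Let $\nu_{\ell,\omega}$ be the law of this message when *all* its subtrees are dead trees of independent uniform strands. For $X$ uniform and independent of $\omega$,

$$
\mathbb E\,\|\mu_{\ell,\omega,X}-\nu_{\ell,\omega}\|\le(k+1)\sqrt{s/b_{i+1}}=\frac1{10rm_i}. \tag{3}
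$$

Indeed, replacing $\mathrm{Live}(X)$ by $\mathrm{Dead}(X)$ costs at most $k\sqrt{s/b_{i+1}}$ by Lemma 2. Lemma 1 bounds the remaining distance, with $Z=\omega$ and with the strands of the subtrees as the variables $y$.

Scheme $\mathcal S'$ uses shared randomness to draw $\omega$, and then to draw independent messages $M_\ell\sim\nu_{\ell,\omega}$ for all leaves $\ell$ of $\pi_i$. It treats these as the first messages of the mixing nodes. Internal nodes have no private input, and $\omega$ determines the new row leaves. Every node of $\pi_i$ can therefore compute, without communication, all messages that $\mathcal S$ sends on the edges of $\pi_i$ during its first sweep and the downward pass that follows.

Leaf $\ell$ knows its strand $X_\ell$. It samples the subtree of its mixing node from the true law given $(\omega,X_\ell)$, conditioned on the first message being $M_\ell$. If this event has probability zero, it chooses arbitrarily. From then on it simulates that subtree, and the root simulates the new row leaves. Scheme $\mathcal S'$ now runs the remaining $i$ sweeps of $\mathcal S$.

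Condition on $\omega$ and on the instance drawn from $\mathcal E^i_\sigma$. In a true run of $\mathcal S$, the messages $M_\ell$ are independent with laws $\mu_{\ell,\omega,X_\ell}$. Given these messages, the rest of the true run has the same law as the simulation. The laws of the answers thus differ by at most $\sum_\ell\|\mu_{\ell,\omega,X_\ell}-\nu_{\ell,\omega}\|$. By (P1) and (3), the expectation of this sum is at most $1/(10r)$. ■

**Part 3. The ratio**

Pad $\mathcal E^r_\sigma$ as in Theorem 2. A scheme for the padded instances can be run on the unpadded ones, since the padding is fixed. Applying Lemma 4 a total of $r-1$ times gives a one-sweep scheme on $\pi_1$. As in Theorem 2, its answer laws under $\mathcal E^1_\sigma$ and $\mathcal E^1_0$ are within $k\sqrt{s/b_1}=1/(10r)$. The answer laws of the original scheme are therefore within $(2r-1)/(10r)<0.2$.

Choose the constant $\Delta$ so that, with probability at least $0.9$, none of the $n^{O(1)}$ drawn polynomials is zero. By (P2) and (P3), Lemma 3 applies with $A=rkq$ and $G=(q/\Delta)^k$. The ratio is $\Omega(q^{k-1})=\Omega(n^{1-2/(k+1)})$. ■

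## B (Proof of Theorem 5)

The accounting for smoothness costs follows Delong et al. (2012). The new part is a charge for label costs that passes from child to parent without being multiplied.

**Part 1. Choosing the budgets**

Call $\ell\in\mathcal L_j$ *$B$-affordable at $j$* if every node on the path from $\ell$ up to $j$, excluding $j$, has entry cost at most $B$. Those entry costs sum to the total cost of the subsets in $\mathcal H_j$ that contain $\ell$. So an affordable label satisfies

$$
\sum_{L\in\mathcal H_j:\ \ell\in L}H(L)\le dB. \tag{4}
$$

By induction, a non-root internal node $j$ returns $f^{j,B}$ exactly when it has a $B$-affordable label, and $f^{j,B}$ uses only such labels. With equal per-label costs just one budget qualifies, which proves the last claim of the theorem.

Let $\mathcal P_j=\{p:f_p^*\in\mathcal L_j\}$, and call $j$ *used* if $\mathcal P_j\ne\emptyset$. All sums over nodes below range over used nodes. For a used non-root node $j$, let $B_j$ be the largest rounded entry cost among its used strict descendants, or 0 if it is a leaf. At the root let $B_j=\max\mathcal B$. Then $f^j:=f^{j,B_j}$ exists. For each used child $i$ of $j$ we have $\eta_i\le B_j$ and $B_i\le B_j$, so $f^i$ is a candidate for $f^j$.

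If $i$ is used, then $f^*$ pays every cost counted in $\eta_i$. Each subset is counted in at most $c_2+1$ entry costs. Also, for non-root $i$, the budget $B_i$ is at most twice the amount that $f^*$ pays within $\mathcal H_i$, and each subset lies in $\mathcal H_i$ for at most $d-1$ non-root nodes $i$. Hence

$$
\sum_{i\ne\mathrm{root}}\eta_i\le(c_2+1)H(f^*),\qquad \sum_{i\ne\mathrm{root}}B_i\le2(d-1)H(f^*). \tag{5}
$$

**Part 2. One fusion**

For $P\subseteq\mathcal P$, let $E(f)|_P$ be the sum of the data costs on $P$ and the smoothness costs of pairs inside $P$. Let $w(\partial P)$ be the weight of the pairs with exactly one end in $P$.

At a non-root internal node $j$, call $L\in\mathcal H_j$ *small* if $f^j$ gives a label of $L$ to at most $\tau_j$ pixels. Define the charge

$$
R_j(P)=\sum_{p\in P}\ \sum_{\text{small }L\ni f_p^j}H(L),
$$

with $R_j=0$ at leaves. Put $\Psi_j=E(f^j)|_{\mathcal P_j}+R_j(\mathcal P_j)$ for non-root $j$, and $\Psi_{\mathrm{root}}=E(\hat f)$. Let $m_{i,L}$ count the pixels $p\in\mathcal P_i$ with $f^i_p\in L$. We claim that every used internal node satisfies

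$$
\Psi_j\le\sum_{i\in\mathcal I(j)}\Big(E(f^i)|_{\mathcal P_i}+V_j^{\max}w(\partial\mathcal P_i)+\sum_{L\in\mathcal H_j}H(L)\min\{m_{i,L},\tau_j\}\Big). \tag{6}
$$

First suppose $j$ is not the root. Let $g$ be the local minimum that selects $f^j$. Consider the expansion that switches all of $\mathcal P_i$ to the candidate $f^i$.

We account for the last term of (2) by first removing these pixels from their counts and then inserting them. Removal saves at least $R_j(\mathcal P_i)$: for small $L$ every count lies in the range where $\varphi_j$ has slope 1, and no other term increases. By concavity, insertion costs at most $\sum_LH(L)\varphi_j(m_{i,L})$.

After the move, the data and pairwise terms touching $\mathcal P_i$ total at most $E(f^i)|_{\mathcal P_i}+V_j^{\max}w(\partial\mathcal P_i)$. Before the move, they are at least the corresponding true costs of $f^j$. The move cannot lower $\Phi_j$. So those true costs, plus $R_j(\mathcal P_i)$, are at most the $i$-th summand of (6). Summing over $i$ counts each pixel and each pair inside $\mathcal P_j$ at least once, which proves (6).

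At the root of the graph-cut variant, use the same argument with

$$
R_j(P)=\sum_{p\in P}\ \sum_{L\ni\hat f_p}\frac{H(L)}{n_{g_p,L}}.
$$

This is valid because removing $x$ pixels from a count $m$ lowers the harmonic sum by at least $x/m$. Since $R_j(\mathcal P)\ge H(\hat f)$, we obtain (6).

At an exact root, let $g^\circ$ select $f^i$ on each $\mathcal P_i$. Then $E(\hat f)\le\Phi_j(g)\le\Phi_j(g^\circ)$, and $\Phi_j(g^\circ)$ is at most the right side of (6).

**Part 3. Summing over the tree**

Consider the last term of the $i$-th summand of (6). The subsets with $m_{i,L}>0$ are of three kinds.

1. Subsets attached to $j$ with $i\in I(L)$ contribute at most $\tau_j\eta_i\le\Gamma\eta_i$.
2. Subsets in $\mathcal H_i$ that are small at $i$ contribute at most $R_i(\mathcal P_i)$.
3. Each remaining subset in $\mathcal H_i$ occupies more than $\tau_i$ pixels of $f^i$. Summing (4) over all pixels shows that these subsets have total cost at most $ndB_i/\tau_i$. They contribute at most $ndB_i\tau_j/\tau_i=d\Gamma B_i$.

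Therefore

$$
\Psi_j\le\sum_{i\in\mathcal I(j)}\Big(\Psi_i+V_j^{\max}w(\partial\mathcal P_i)+\Gamma(\eta_i+dB_i)\Big).
$$

The values $\Psi_\ell$ at the leaves sum to $D(f^*)$. Expanding from the root, and writing $\pi(i)$ for the parent of $i$, we get

$$
E(\hat f)\le D(f^*)+\sum_{i\ne\mathrm{root}}V^{\max}_{\pi(i)}\,w(\partial\mathcal P_i)+\Gamma\sum_{i\ne\mathrm{root}}(\eta_i+dB_i). \tag{7}
$$

A pair $pp'$ with equal optimal labels lies in no boundary. Otherwise, let $j$ be the lowest common ancestor of $f_p^*$ and $f_{p'}^*$. The pair lies in $\partial\mathcal P_i$ exactly for the nodes $i$ on the two paths from these labels up to $j$, excluding $j$. Along either path the values $V^{\max}_{\pi(i)}$ sum to at most $\beta_j\le cV(f_p^*,f_{p'}^*)$.

The middle term of (7) is thus at most $2cV(f^*)$. By (5), the last term is at most $(c_2+1+2d(d-1))\Gamma H(f^*)\le(c_2+2d^2)\Gamma H(f^*)$. ■
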